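# Exact Recovery of Margin based Graph Cuts from Few Labels using Convex Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the recovery of a binary labeling of a fixed weighted graph, assuming that every node agrees with the vote of its neighbors by a known margin $\gamma$. A convex quadratic program is shown to learn every such labeling. The number of labels needed is governed by a spectral index $\kappa$. For nonnegative weights and a degree-normalized margin, $\kappa$ is at most $2/\gamma$ times the number of random walk eigenvalues above $\gamma/2$, whatever the size of the graph or of the cut.

From $m$ random labels, the expected error is at most $\kappa/m$, measured under the node distribution that is sampled. Iterating the program recovers *all* labels in polynomial time from $O(\kappa\log\kappa)$ labels sampled by leverage. Both bounds are worst-case optimal in $\kappa$, up to constants, for randomly sampled labels. If one-way functions exist, no polynomial time learner achieves a comparable bound in terms of the VC dimension of the class.

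Two extremal cases are also treated. Positive labels alone suffice when the weights are nonnegative and the class size is approximately known. With no labels, all such labelings can be listed in randomized time $2^\kappa\,\mathrm{poly}(n)$, provided the weights and the inverse margin are polynomially bounded.

**Keywords:** Graph Cuts, Transductive Inference, Margin, Exact Recovery, Clustering, Convex Optimization

## 1 Introduction

Minimum cuts entered transductive learning through the work of Blum and Chawla [7]. Guarantees for cut and Laplacian methods are usually stated in terms of the weight of the true cut, see e.g. [8, 17]. Methods that fit the labels by leading eigenvectors [5] come with an additional approximation error, which does not vanish as labels are added, see e.g. [15]. Such bounds give no exact recovery when a constant fraction of the edges is cut.

A different assumption was put forward by Pelckmans, Shawe-Taylor, Suykens and De Moor [23]. They consider the labelings that the all-neighbors rule reproduces with a margin at every node. The VC dimension of this class is called the kingdom-capacity in [24]. They report that the natural linear relaxation behaves poorly, and turn to the average margin instead. They also leave open a generalization bound for samples of positive labels only.

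The same condition is studied in clustering under the name of local stability. Bilu, Daniely, Linial and Saks [6] give algorithms for dense and metric instances, and for expanders with a large enough margin. Related enumeration results are found in [3, 10]. On graphs with few large eigenvalues, subspace enumeration and semidefinite hierarchies find cuts of approximately optimal value [1, 2, 4, 14, 20]. These methods are exponential in the number of large eigenvalues.

This paper gives a polynomial time learner for the pointwise margin class on an arbitrary graph. With the index $\kappa$ of Definition 1, the results are as follows.

- The expected error from $m$ random labels is at most $\kappa/m$ (Theorem 3).
- All labels are recovered from $O(\kappa\log\kappa)$ labels, sampled non-adaptively by leverage (Theorem 4). To my knowledge, no earlier efficient method achieves exact recovery on general graphs from a number of labels that depends only on the margin and the leading eigenvalues.
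- A bound holds for positive labels only, given nonnegative weights and an estimate of the class size (Theorem 5).
- Without labels, one run of a noisy propagation outputs any given member of the class with probability at least $2^{-\kappa-6}$ (Theorem 6).

The main algorithmic insight is the following. A labeling $y$ with a margin may have most of its energy outside the leading eigenspace. Nevertheless, its leading components determine all the others in a stable and computable way. We construct a positive semidefinite matrix $A$ of trace $\kappa$, and a map $\Phi$ given by a convex program, such that

$$\|\Phi(v)-y\|^2\;\le\;\langle v-y,\,A(v-y)\rangle \tag{1}$$

for every vector $v$ and every $y$ in the class. Learning then reduces to estimating a mean in a seminorm of trace $\kappa$.

Several ingredients have precedents. Separating the outlying eigenvalues from a tractable remainder is used for Ising models in [19]. Uniqueness of network equilibria under an eigenvalue condition appears in [9]. Leverage sampling of bandlimited graph signals is studied in [25], and correcting a residual with fresh samples is the golfing scheme of [13]. Theorem 6 is inspired by stochastic localization [12], and its form resembles the coding lemma of [22].

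Section 2 defines the class and its index, and shows that capacity alone does not give an efficient learner. Section 3 develops the convex method, including the one-class and unsupervised cases. Section 4 gives examples that establish optimality.

## 2 Transductive Inference with a Margin at Every Node

### 2.1 The Hypothesis Class

Let $W\in\mathbb R^{n\times n}$ be the symmetric weight matrix of the graph. Weights of either sign are allowed unless stated otherwise. Fix node weights $u_i>0$, and put

$$P=\mathrm{diag}(u)^{-1}W,\qquad \pi_i=\frac{u_i}{\sum_j u_j},\qquad \langle x,z\rangle=\sum_{i=1}^n\pi_ix_iz_i .$$

Norms and adjoints refer to this inner product, for which $P$ is self-adjoint. For $\gamma>0$, the hypothesis class is

$$\mathbb H_\gamma=\big\{q\in\{-1,1\}^n\;\big|\;q_i(Pq)_i\ge\gamma\ \ \forall i\big\}. \tag{2}$$

The choice $u_i=1$ and $\gamma=\rho\sqrt n$ gives exactly the class $\mathbb H_\rho$ of [23]. Taking $u_i$ to be the degree gives the *normalized* margin, where each node has at least a fraction $(1+\gamma)/2$ of its edge weight on its own side.

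The risk of a prediction $q$ against the true labeling $y$ is

$$\mathcal R(q)=\sum_i\pi_i\,I(q_i\ne y_i).$$

We set $\mathrm{sign}(0)=1$. For every real vector $x$,

$$\mathcal R(\mathrm{sign}\,x)\le\|x-y\|^2. \tag{3}$$

Eigendecompositions, Gaussian samples and solutions of convex quadratic programs [21] are treated as exact. Each can be computed to exponentially small error in polynomial time.

### 2.2 A Spectral Index

For a self-adjoint $B$, let $B_+$ denote the matrix obtained by setting its negative eigenvalues to zero.

**Definition 1 (Spectral Index)** *Fix any $\theta<\gamma$, and let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $P$. Define*

$$A=\frac{(P-\theta I)_+}{\gamma-\theta},\qquad \kappa=\mathrm{tr}\,A=\sum_{j}\frac{(\lambda_j-\theta)_+}{\gamma-\theta}. \tag{4}$$

*The leverage of node $i$ is $a_i=A_{ii}\ge0$, so that $\sum_ia_i=\kappa$.*

All results hold for every choice of $\theta$, and no gap in the spectrum is assumed. Write $\|x\|_A^2=\langle x,Ax\rangle$. The unit vector $e_i$ satisfies $\|e_i\|_A^2=\pi_ia_i$.

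Put $M=(P-\gamma I)/(\gamma-\theta)$. The proofs use only two facts:

$$\langle z,Mz\rangle\le\|z\|_A^2-\|z\|^2\quad\forall z\in\mathbb R^n, \tag{5}$$

$$q\in\mathbb H_\gamma\iff q_i(Mq)_i\ge0\quad\forall i. \tag{6}$$

The first holds because $M+I=(P-\theta I)/(\gamma-\theta)\preceq A$. Together they show that $\kappa\ge\|A\|\ge1$ whenever $\mathbb H_\gamma$ is nonempty.

Two estimates are useful, both for $\theta=\gamma/2$. Let $r$ be the number of eigenvalues above $\gamma/2$. For nonnegative weights and the normalized margin, $\lambda_1=1$, and so

$$\kappa\le 2r/\gamma .$$

In general, $(\lambda-\theta)_+\le\lambda^2/(4\theta)$ gives

$$\kappa\le\mathrm{tr}(P^2)/\gamma^2. \tag{7}$$

The right side of (7) is the quantity that appears in margin bounds when the rows of $P$ are used as features. On an unweighted $d$-regular graph it equals $n/(d\gamma^2)$. For bounded degree this is linear in $n$, while $\kappa$ can be constant.

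### 2.3 Capacity Does Not Suffice

A bound on $\log|\mathbb H_\gamma|$ gives a label bound for empirical risk minimization. The next result shows that it does not give an efficient learner. The argument follows Kearns and Valiant [18], combined with the standard simulation of circuits by symmetric networks, see e.g. [26].

**Theorem 1 (Capacity versus Computation)** *Assume that one-way functions exist, and fix an integer $C\ge1$. There are loopless graphs with nonnegative integer weights, $u_i=1$ and $\gamma=1$, with $|\mathbb H_\gamma|=2^h$ and description size polynomial in $h$, for which the following holds. No polynomial time learner that receives $h^C$ uniformly sampled labels has expected risk at most $1/4$ for all $y\in\mathbb H_\gamma$ and all large $h$.*

**Proof:** Let $h=2s+2$ and $m=h^C$. By [16] there is a pseudorandom generator from $s$ bits to $10m$ bits. Write it as a polynomial size circuit of three-input majority gates. Its $h$ inputs are the seed bits, their negations and the two constants.

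Represent each input by a pair of adjacent nodes, and each gate by a node joined to its three inputs. Attach $R$ pendant nodes to every output by edges of weight 1. Choose $R$ so that the non-pendant nodes form a fraction at most $1/(100m)$ of the graph.

Assign the remaining weights in reverse topological order. Each edge entering a gate, and each edge inside an input pair, gets weight one more than the total weight leaving that gate or pair.

A labeling then has margin 1 everywhere exactly when each input pair agrees, each gate equals the majority of its inputs, and each pendant node copies its output. Hence $|\mathbb H_\gamma|=2^h$.

Suppose that a learner as described exists. Given a string of $10m$ bits, label the pendant nodes by it and give the learner $m$ random pendant labels. Accept if its error on the pendant nodes is at most $0.4$.

If the string is pseudorandom, this sample is within total variation $1/100$ of a true sample from a member of $\mathbb H_\gamma$. The expected error is then at most $0.27$, so the test accepts with probability above $0.3$. If the string is uniform, at least $9m$ of its bits are independent of the learner's output. By Hoeffding's inequality the test then accepts with probability $o(1)$. This contradicts pseudorandomness.

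□

## 3 A Convex Algorithm

### 3.1 A Quadratic Programming Approach

**Definition 2 (Margin Completion)** *The completion of $v\in\mathbb R^n$ is*

$$\Phi(v)=\underset{x\in[-1,1]^n}{\arg\min}\ \ \mathcal J_v(x)=-\tfrac12\langle x,Mx\rangle+\|x-v\|_A^2. \tag{8}$$

The first term rewards agreement with the neighbors and is not convex. The second ties the leading components of $x$ to those of $v$. By (5) the Hessian satisfies $2A-M\succeq I$, so (8) is a strictly convex program with $n$ variables and box constraints.

For an arbitrary labeling $y$, define the slacks

$$\xi_i=\frac{(\gamma-y_i(Py)_i)_+}{\gamma-\theta}=\big(-y_i(My)_i\big)_+ .$$

They all vanish exactly when $y\in\mathbb H_\gamma$.

**Theorem 2 (Stability of the Completion)** *For all $y\in\{-1,1\}^n$ and $v\in\mathbb R^n$,*

$$\|\Phi(v)-y\|\le\|v-y\|_A+\|\xi\|. \tag{9}$$

*In particular, (1) holds for every $y\in\mathbb H_\gamma$.*

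**Proof:** Put $x=\Phi(v)$, $z=x-y$ and $e=v-y$. Since $y$ is feasible, optimality of $x$ gives

$$\langle -Mx+2A(x-v),\,z\rangle\le0. \tag{10}$$

Substituting $x=y+z$ and $x-v=z-e$ yields

$$-\langle z,Mz\rangle+2\|z\|_A^2-2\langle Ae,z\rangle\le\langle My,z\rangle .$$

By (5), the left side is at least

$$\|z\|^2+\|z\|_A^2-2\langle Ae,z\rangle=\|z\|^2+\|z-e\|_A^2-\|e\|_A^2 .$$

Because $x$ lies in the box and $y$ is a vertex, $z_i=-y_i|z_i|$. The right side is therefore at most $\sum_i\pi_i\xi_i|z_i|\le\|\xi\|\|z\|$. We obtain $\|z\|^2\le\|e\|_A^2+\|\xi\|\|z\|$, which implies (9).

□

**Theorem 3 (Generalization Bound)** *Let $y$ be any labeling, and draw nodes $i_1,\dots,i_m$ independently from $\pi$. Put*

$$v=\frac1m\sum_{k=1}^m\frac{y_{i_k}}{\pi_{i_k}}\,e_{i_k},\qquad \hat q=\mathrm{sign}\,\Phi(v).$$

*Then*

$$E\,\mathcal R(\hat q)\le\Big(\sqrt{\kappa/m}+\|\xi\|\Big)^2. \tag{11}$$

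*In particular, $E\,\mathcal R(\hat q)\le\kappa/m$ for $y\in\mathbb H_\gamma$.*

**Proof:** The $m$ summands are independent and have mean $y$. Each has expected squared $A$-norm

$$\sum_i\pi_i\,\frac{\pi_ia_i}{\pi_i^2}=\kappa .$$

Hence $E\|v-y\|_A^2\le\kappa/m$. Now apply (3), (9) and Minkowski's inequality.

□

In the setting of [23], $\pi$ is uniform and the sample is drawn without replacement. The variance is then multiplied by $(n-m)/(n-1)$, and so is the term $\kappa/m$ in (11).

The argument also covers any number of classes. Encode labels as unit vectors, and replace each interval $[-1,1]$ by the probability simplex. Suppose that at each node the vote for the true class exceeds every other vote by $\gamma$. Then $\langle My,z\rangle\le0$ again holds, and (1) follows as before. A wrongly decoded node has $\|x_i-y_i\|_2^2\ge1/2$, so the expected risk is at most $2\kappa/m$.

### 3.2 Exact Recovery

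The error of Theorem 3 can be reduced geometrically by estimating only the residual $y-\hat q$. Done directly, this takes about $\kappa$ fresh labels in each of $\log(1/\pi_{\min})$ rounds, where $\pi_{\min}=\min_i\pi_i$. The label count would then grow with $n$. To avoid this, each node is sampled only in the rounds whose target error matches its leverage density $\sigma_i^2=a_i/\pi_i$.

**Definition 3 (Iterated Completion)** *Fix $0<\delta<1$, and put*

$$\Lambda=128\kappa^2/\delta,\qquad \tau_s=(4/\delta)\,2^{-s},\qquad r_i=\min(1,32a_i).$$

*Start from any labeling $q^0$. In round $s=0,1,\dots$, call node $i$ active if*

$$\tfrac1{64}<\sigma_i^2\tau_s\le\Lambda .$$

*Include each active node in a set $\mathcal S_s$ independently with probability $r_i$, and set*

$$v^s=q^s+\sum_{i\in\mathcal S_s}\frac{y_i-q_i^s}{r_i}\,e_i,\qquad q^{s+1}=\mathrm{sign}\,\Phi(v^s). \tag{12}$$

*Output $q^T$, where $T$ is the first index with $\tau_T<\pi_{\min}$.*

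The sets $\mathcal S_s$ do not depend on the labels, so all of them can be drawn in advance.

**Theorem 4 (Exact Recovery)** *Let $y\in\mathbb H_\gamma$ and $J=\lceil\log_2(2^{13}\kappa^2/\delta)\rceil$. Iterated completion runs in polynomial time and returns $y$ with probability at least $1-\delta$. It reads at most $32\kappa J=O(\kappa\log(2\kappa/\delta))$ labels in expectation.*

*The same recovery guarantee holds if the labeled nodes are given, each node being labeled independently with a known probability $p_i\ge\min(1,32Ja_i)$.*

**Proof:** The number of rounds is $O(\log(2/(\delta\pi_{\min})))$. Since $\tau_s$ halves in each round, a node is active in at most $\lceil\log_2(64\Lambda)\rceil=J$ rounds. This gives the running time and the label count.

A node is ever needed with probability at most $\min(1,Jr_i)\le p_i$. The sets $\mathcal S_s$ can therefore be generated by thinning a given sample. It remains to bound the probability of error.

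*One round.* Put $\mu_s=\mathcal R(q^s)$. Condition on the earlier rounds, and suppose that $\mu_s\le\tau_s$. The residual $z=y-q^s$ has entries in $\{0,\pm2\}$. The inactive nodes form the two sets

$$L_s=\{i:\sigma_i^2\tau_s\le1/64\},\qquad U_s=\{i:\sigma_i^2\tau_s>\Lambda\}.$$

Let $z_L$ and $z_U$ be the restrictions of $z$ to these sets. The vector $v^s-y$ has mean $-z_L-z_U$. Its variance in the $A$-norm is

$$\sum_{i\text{ active}}z_i^2\,\pi_ia_i\,\frac{1-r_i}{r_i}\le\frac{4\mu_s}{32}=\frac{\mu_s}8 .$$

On $L_s$, the triangle inequality and $\|e_i\|_A=\pi_i\sigma_i$ give

$$\|z_L\|_A^2\le\Big(\sum_{i\in L_s}|z_i|\,\pi_i\sigma_i\Big)^2\le\frac{4\mu_s^2}{64\tau_s}\le\frac{\mu_s}{16}.$$

On $U_s$, the bound $\|A\|\le\kappa$ gives $\|z_U\|_A^2\le4\kappa\,\pi(U_s)$. By (1) and (3),

$$E[\mu_{s+1}\mid\text{earlier rounds}]\le\frac{\mu_s}8+2\|z_L\|_A^2+2\|z_U\|_A^2\le\frac{\mu_s}4+8\kappa\,\pi(U_s). \tag{13}$$

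*All rounds together.* Define

$$f_s=E\Big[\frac{\mu_s}{\tau_s}\,I(\mu_j\le\tau_j\ \ \forall j<s)\Big].$$

Then $f_0\le\delta/4$, and (13) yields

$$f_{s+1}\le\frac{f_s}2+\frac{16\kappa\,\pi(U_s)}{\tau_s}. \tag{14}$$

The last terms have a small sum, however many rounds there are. Summing a geometric series at each node gives

$$\sum_s\frac{\pi(U_s)}{\tau_s}=\sum_i\pi_i\sum_{s:\ 1/\tau_s<\sigma_i^2/\Lambda}\frac1{\tau_s}\le\frac2\Lambda\sum_i\pi_i\sigma_i^2=\frac{2\kappa}\Lambda .$$

Summing (14) over the rounds therefore gives

$$\sum_{s=0}^Tf_s\le2f_0+\frac{64\kappa^2}\Lambda\le\delta .$$

By Markov's inequality, $f_s$ bounds the probability that $s$ is the first index with $\mu_s>\tau_s$. So with probability at least $1-\delta$ we have $\mu_T\le\tau_T<\pi_{\min}$, which means $q^T=y$.

□

When all leverages are within a constant factor of each other, as on vertex-transitive graphs with uniform $\pi$, the theorem applies to $O(\kappa\log(2\kappa/\delta))$ uniformly sampled labels.

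### 3.3 Transductive Graph Cuts with One-Class Labels

Let $\mathcal C=\{i:y_i=1\}$ be the positive class, of size $\beta=\pi(\mathcal C)>0$. Its share of the index is $\kappa_{\mathcal C}=\sum_{i\in\mathcal C}a_i$. An estimate $\hat\beta$ of $\beta$ takes the role that the balancing constant has in [23].

**Theorem 5 (Positive Labels Only)** *Let the weights be nonnegative, $y\in\mathbb H_\gamma$, and $\hat\beta=(1+\alpha)\beta$. Draw $i_1,\dots,i_m$ independently from $\pi$ conditioned on $\mathcal C$, and put*

$$v=-\mathbf 1+\frac{2\hat\beta}m\sum_{k=1}^m\frac{e_{i_k}}{\pi_{i_k}},\qquad\hat q=\mathrm{sign}\,\Phi(v).$$

*Then the risk relative to the class size satisfies*

$$\frac{E\,\mathcal R(\hat q)}\beta\le\frac{4(1+\alpha)^2(\kappa_{\mathcal C}-1)}m+4\alpha^2\kappa_{\mathcal C}. \tag{15}$$

**Proof:** The vector $v-y$ has mean $2\alpha\mathbf 1_{\mathcal C}$. Its variance in the $A$-norm is

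$$\frac{4(1+\alpha)^2}m\big(\beta\kappa_{\mathcal C}-\|\mathbf 1_{\mathcal C}\|_A^2\big).$$

A variance is nonnegative, so the same calculation with $\alpha=0$ shows $\|\mathbf 1_{\mathcal C}\|_A^2\le\beta\kappa_{\mathcal C}$.

Since the weights are nonnegative, $(P\mathbf 1)_i\ge y_i(Py)_i\ge\gamma$, so $\mathbf 1\in\mathbb H_\gamma$. By (6), the vector $2M\mathbf 1_{\mathcal C}=My+M\mathbf 1$ is nonnegative on $\mathcal C$. Now (5) gives $\|\mathbf 1_{\mathcal C}\|_A^2\ge\beta$.

Use the upper bound for the squared mean and the lower bound in the variance, and apply (1) and (3).

□

The term $-1$ in (15) makes the bound informative for a single label. Consider the normalized margin, and suppose the graph splits into $k$ classes of known size. Assume that each class has margin $1-\eta>1/2$ against the rest, and that $\lambda_{k+1}\le1/2$. With $\theta=1/2$ we get $\kappa\le k/(1-2\eta)$. Averaged over the classes, one positive label then gives expected relative error at most $8\eta/(1-2\eta)$.

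### 3.4 Clustering without Labels

Without labels, the task is to list the members of $\mathbb H_\gamma$. Guessing the labels read in Theorem 4 takes $2^{O(\kappa\log\kappa)}$ trials. A propagation with suitably correlated noise reduces this to $O(2^\kappa)$ trials per labeling.

Put $\tilde A=A+I/n$ and $b_i=\tilde A_{ii}$. Then $b_i\ge1/n$ and $\sum_ib_i=\kappa+1$.

**Definition 4 (Noisy Propagation)** *Fix a step size $\eta$ and a number of steps $T$. Start from $h^0=0$, write $x^s=\tanh h^s$ entrywise, and update*

$$h_i^{s+1}=h_i^s+\frac{\pi_i}{b_i}\Big(\eta\big(x^s+\tfrac12Mx^s\big)_i+\sqrt\eta\,\big(\tilde A^{1/2}g^s\big)_i\Big). \tag{16}$$

*Here the $g_i^s$ are independent centered Gaussians of variance $1/\pi_i$. Output $\mathrm{sign}\,x^s$ for a uniformly random $s\in\{0,\dots,T-1\}$.*

**Theorem 6 (Listing All Labelings)** *Let $L=1+\|M\|$. There are $\eta$ and $T=\mathrm{poly}(n,L,1/\pi_{\min})$ such that noisy propagation outputs each $q\in\mathbb H_\gamma$ with probability at least $2^{-\kappa-6}$. Consequently, $\mathbb H_\gamma$ can be listed with probability $1-\delta$ using $O(2^\kappa(\kappa+\log(1/\delta)))$ runs.*

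**Proof:** Fix $q\in\mathbb H_\gamma$, and write $z^s=q-x^s$. Let $\mathbb P$ be the law of the algorithm. Let $\mathbb Q$ be the law under which $g^s$ has conditional mean $\sqrt\eta\,\tilde A^{1/2}z^s$ and the same covariance. The chain rule for relative entropy gives

$$D(\mathbb Q\|\mathbb P)=\frac\eta2\sum_{s<T}E_{\mathbb Q}\|z^s\|_{\tilde A}^2. \tag{17}$$

We show that this divergence is small and that $\mathbb Q$ nearly always outputs $q$.

*A potential.* Define

$$\Psi(h)=\sum_ib_i\ln\big(1+e^{-2q_ih_i}\big)\ge0,\qquad\Psi(0)=(\kappa+1)\ln2 .$$

Consider one step and drop the index $s$. The $i$th logarithm has first derivative $-z_i$ and second derivative $1-x_i^2=z_i^2+2x_iz_i$. Its third derivative is at most 1 in absolute value.

Under $\mathbb Q$, the increment of $h_i$ is Gaussian with variance $\eta\pi_i/b_i\le\eta n$. Its mean is

$$\eta\,\frac{\pi_i}{b_i}\big(x+\tfrac12Mx+\tilde Az\big)_i .$$

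This mean is at most $5nL\eta$ in absolute value. Indeed $\|\tilde A\|\le L+1$, $\|x\|\le1$, $\|z\|\le2$, and $\pi_i|w_i|\le\|w\|$ for any vector $w$.

We also have $\sum_ib_i\le2nL$. For $\eta\le1$, Taylor's theorem therefore bounds the conditional expected increment of $\Psi$ by

$$\eta\Big(-\big\langle z,\,x+\tfrac12Mx+\tilde Az\big\rangle+\tfrac12\|z\|^2+\langle x,z\rangle\Big)+C\eta^{3/2},$$

where $C=O((nL)^4)$ and we may take $C\ge1$.

Add to this the contribution $\frac\eta2\|z\|_{\tilde A}^2$ of the step to (17). Apart from $C\eta^{3/2}$, the sum equals

$$\frac\eta2\Big(-\langle z,Mx\rangle-\|z\|_{\tilde A}^2+\|z\|^2\Big)\le\frac\eta2\Big(-\langle z,Mq\rangle-\frac{\|z\|^2}n\Big)\le-\frac\eta{2n}\|z\|^2. \tag{18}$$

The first inequality uses (5) and $x+z=q$. The second uses (6) and $z_i=q_i|z_i|$.

*Choice of parameters.* Put

$$\Theta=2n(\kappa+2)^2/\pi_{\min},\qquad T=\lceil C^2\Theta^3\rceil,\qquad\eta=\Theta/T .$$

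Then $CT\eta^{3/2}\le1$. Summing (18) over the steps and using $\Psi\ge0$ gives

$$D(\mathbb Q\|\mathbb P)+\frac\Theta{2n}\cdot\frac1T\sum_{s<T}E_{\mathbb Q}\|z^s\|^2\le(\kappa+1)\ln2+1. \tag{19}$$

A wrong output requires $\|z^s\|^2\ge\pi_{\min}$. By (19) and Markov's inequality, $\mathbb Q$ outputs $q$ with probability at least $1-1/(\kappa+2)$.

*Conclusion.* Let $p$ be the probability that $\mathbb P$ outputs $q$. The data processing inequality gives

$$D(\mathbb Q\|\mathbb P)\ge\frac{\kappa+1}{\kappa+2}\,\ln\frac1p-\ln2 .$$

Combining this with (19) and $\kappa\ge1$, we find

$$\ln\frac1p\le\frac{\kappa+2}{\kappa+1}\big((\kappa+2)\ln2+1\big)\le(\kappa+6)\ln2 .$$

Distinct outputs are disjoint events, so there are at most $2^{\kappa+6}$ labelings to find. A union bound gives the stated number of runs. Each output is checked directly against (2).

□

Replacing $W$ by $-W$ turns the members of $\mathbb H_\gamma$ into the locally stable cuts of [6]. Their $C$-dense instances satisfy $\mathrm{tr}(P^2)\le C$. For polynomially bounded weights, (7) and Theorem 6 then give time $2^{C/\gamma^2}\mathrm{poly}(n,1/\gamma)$, compared with $n^{O(C^2/\gamma^2)}$ in [6]. Theorem 6 also applies to sparse graphs.

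One fixed set of labeled nodes can serve all labelings at once.

**Corollary 1 (A Universal Set of Nodes)** *There is a set of $O(\kappa^2)$ nodes from whose labels every $y\in\mathbb H_\gamma$ can be recovered in polynomial time. A randomized polynomial time construction produces such a set with probability at least $1/2$.*

**Proof:** Draw the sets $\mathcal S_s$ of Theorem 4 with $\delta=2^{-\kappa-8}$. By a union bound over at most $2^{\kappa+6}$ labelings, they work for all of $\mathbb H_\gamma$ with probability at least $3/4$. By Markov's inequality, their union has size $O(\kappa^2)$ with probability at least $3/4$.

□

## 4 Examples and Lower Bounds

The following examples are loopless, have nonnegative weights and uniform $\pi$, and use $\theta=0$. The lower bounds hold for learners of unlimited computing power.

**Theorem 7 (Optimality)** *Fix $\gamma\in(0,1]$ and an even integer $k\ge1/\gamma$.*

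*(a) For each $m\ge k$ there is a graph with $\kappa\le3k$ on which every learner using $m$ independent uniform labels has expected risk at least $k/(16m)$ for some $y\in\mathbb H_\gamma$.*

*(b) There is a graph with equal leverages and $\kappa=k-1+1/\gamma$ for which the following three statements hold.*

- *If nodes are labeled independently at a common rate, with at most $(k/8)\ln k$ labels expected, the worst-case probability of exact recovery is at most $e^{-\sqrt k/4}$.*
- *With $m$ adaptively chosen labels, that probability is at most $2^{m-k/2}$.*
- *The class has at least $\binom k{k/2}$ members.*

*(c) For margin $1/10$ there are graphs with arbitrarily large $\kappa$ on which any set of nodes whose labels distinguish all members of the class has size at least $\kappa^2/500$.*

**Proof:** Take $k$ blocks of $s\ge k$ nodes, and let $\gamma'=\gamma+(1-\gamma)/k$. Join two nodes by weight $\gamma'/(s-1)$ if they share a block, and by weight $(1-\gamma')/((k-1)s)$ otherwise. Set $u_i=1$.

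The positive eigenvalues are $1$, once, and $\gamma$, a further $k-1$ times. Hence $\kappa=k-1+1/\gamma$, and by symmetry the leverages are equal. Any labeling that is constant on blocks, with $k/2$ positive blocks, has margin $\gamma'-(1-\gamma')/(k-1)=\gamma$. This proves the last statement of (b).

For the remaining claims in (a) and (b), pair the blocks. Give the two blocks of each pair opposite signs, chosen uniformly and independently across pairs. This labeling contains $k/2$ independent bits, which proves the adaptive bound.

At a common rate $p\le(\ln k)/(8s)$, a pair receives no label with probability $(1-p)^{2s}\ge k^{-1/2}$. The sign of such a pair is guessed with probability $1/2$. The success probability is thus at most $(1-k^{-1/2}/2)^{k/2}\le e^{-\sqrt k/4}$, which completes (b).

For (a) we use the usual device of a large uninformative part [11]. Add a disjoint clique with row sums 1, labeled $+1$, so that the graph has $4ms$ nodes. This adds $1/\gamma$ to $\kappa$. Each pair now has mass $1/(2m)$ and is unseen with probability at least $1/2$. The expected risk is at least $\frac k2\cdot\frac1{2m}\cdot\frac14=\frac k{16m}$.

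For (c), let $t$ be a multiple of 10. Join two cells of a $t\times t$ grid when they share a row or a column, and use the normalized margin. The positive eigenvalues are $1$, once, and $(t-2)/(2t-2)$, with multiplicity $2(t-1)$. So $\kappa=10(t-1)$.

Label $+1$ exactly the cells of a rectangle $X\times Y$ whose sides have between $0.6t$ and $0.8t$ elements. A cell inside has margin at least $(0.4t-2)/(2t-2)$. A cell outside has margin at least $1-0.8t/(t-1)$. Both are at least $1/10$.

A set of fewer than $0.2t^2$ cells meets some row $i$ in fewer than $0.2t$ columns. Choose $Y$ of size $0.7t$ avoiding those columns, and $X$ of size $0.7t$ avoiding $i$. The labelings of $X\times Y$ and $(X\cup\{i\})\times Y$ then agree on the set. A distinguishing set therefore has at least $0.2t^2\ge\kappa^2/500$ cells.

□

Table 1 collects the upper and lower bounds.

| Task | Upper bound | Worst-case lower bound |
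|---|---|---|
| Expected risk from $m$ random labels | $\kappa/m$ | $\Omega(\kappa/m)$ for $m\ge\kappa$ |
| Exact recovery from sampled labels | $O(\kappa\log\kappa)$ labels | $\Omega(\kappa\log\kappa)$; $\Omega(\kappa)$ if freely chosen |
| One set of nodes for all labelings | $O(\kappa^2)$ labels | $\Omega(\kappa^2)$ |
| Listing without labels | $2^\kappa\,\mathrm{poly}(n,L,1/\pi_{\min})$ time | $\Omega(2^\kappa/\sqrt\kappa)$ outputs for fixed $\gamma$ |

Table 1: Bounds for the class $\mathbb H_\gamma$ in terms of the spectral index. The first three upper bounds are attained in polynomial time.

## 5 Conclusions

Labelings with a margin at every node can be learned by convex programming on any graph, with label bounds determined by the spectral index $\kappa$. A single inequality, (1), yields the generalization bound, exact recovery and the one-class bound. The two facts behind it also yield an unsupervised listing algorithm whose exponential factor is optimal.

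The optimality statements are worst-case statements in terms of $\kappa$. On a particular graph the class may be much smaller than $\kappa$ suggests. Theorem 1 shows that, if one-way functions exist, efficient learners cannot always exploit this. Two questions remain open: whether $O(\kappa)$ adaptively chosen labels suffice for exact recovery, and whether the listing time can be made polynomial in the bit length of the weights while keeping the factor $2^\kappa$.
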